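# A Short Convergence Proof for Population Monte Carlo Model Selection Under a Coverage Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit the convergence theorem of Hong, Bugallo, and Djurić for joint model selection and parameter estimation by Population Monte Carlo (PMC). It asserts that, with strictly positive kernels, the weighted average of any posterior-integrable function converges in probability at each fixed iteration. We give a proof by Jensen's inequality and dominated convergence, with no truncation, no variance, and no appeal to a law of large numbers. The proof uses a coverage condition that is absent from the original statement. Some added condition is unavoidable, because we show that the statement as printed is false. The coverage condition is necessary and sufficient for convergence of the unnormalized averages, which is the limit that the original proof sets out to establish. It holds whenever the posterior means exist and the positive kernels are continuous in their centers, as in both of the original applications.**

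***Index Terms*—Bayesian methods, consistency, importance sampling, Jensen's inequality, model selection, Population Monte Carlo (PMC).**

## I. Introduction

BAYESIAN comparison of signal models requires integrals over parameter spaces of different dimensions, and these usually have to be computed by simulation. Population Monte Carlo (PMC) [1] computes them by repeated importance sampling (IS), building the importance functions (IFs) of each iteration from the output of the previous one. In [2], Hong, Bugallo, and Djurić designed a PMC algorithm that draws first a model and then its parameters. Their Theorem 1 states that its estimates converge as the number of samples grows. The difficulty is that the IFs are random and the weights may have infinite variance.

The earlier arguments that we know follow two routes. The first invokes a limit theorem for triangular arrays. The proof in [2] adapts that of [3] and checks the conditions of a law of large numbers due to Douc and Moulines [4]. In [5], such a law is applied to an IF with an estimated parameter, under continuity and second-moment assumptions. More recently, a limit theorem for infinitesimal arrays was used in [6, Th. 1] to obtain an exact consistency criterion for independent, identically distributed samples from a nonrandom IF.

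The second route truncates the weights directly, bounds a variance, and estimates the discarded tails. A short argument of this type for square-integrable functions was given by Chatterjee and Diaconis [7] and extended to random IFs in [8]. Further bounds based on truncated weights appear in [9].

In this paper, we work instead with the square root of the estimator, whose mean we bound from below by conditioning on one term and applying Jensen's inequality to the rest. Both ingredients are borrowed. The square root is the classical device behind the Hellinger affinity [10]. The conditioning step has been used with the logarithm in channel resolvability [11], and with the function $1/s$ in one-shot coding [12] and in the analysis of iterated resampling [13]. Our coverage condition is the criterion of [6], carried over to random IFs. What we contribute is the combination of these ideas into a self-contained proof of the PMC theorem.

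We also correct the theorem. Under the assumptions listed in [2], namely positive kernels and an integrable function, the algorithm can select the wrong model with probability tending to one. We prove the theorem under the coverage condition, and we show that this includes every case in which the unnormalized limit pursued in [2] is true. Finite posterior means and kernels that are continuous in their centers are enough.

Section II describes the algorithm and the limits to be proved. Section III presents the approach and the results, and Section IV contains applications and counterexamples. The whole proof of the main theorem is in Appendix A. Appendix B proves two complements on which it does not depend.

## II. Formulation of the Problem

We are given data $\mathbf y$ and $K$ models. Model $k$ has a parameter $\boldsymbol\theta$ in a Borel set $\mathcal S_k\subseteq\mathbb R^{n_k}$, and we write
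$$\mathbf x=(k,\boldsymbol\theta)\in\boldsymbol\Theta=\bigcup_{k=0}^{K-1}\{k\}\times\mathcal S_k .$$
An integral over $\mathbf x$ is a sum over $k$ of integrals with respect to fixed $\sigma$-finite measures on the sets $\mathcal S_k$. For a model without parameters, $\mathcal S_k$ is a point of unit mass. All functions and kernels are real valued and jointly measurable.

Let $\pi(\mathbf x)=p(\mathbf x|\mathbf y)$ be the posterior density, let $\pi(f)=\int f\pi\,d\mathbf x$, and let $\Pi_k$ be the indicator of model $k$. We call $f$ integrable if $\pi(|f|)<\infty$.

The algorithm of [2, Table I] produces $N$ samples $\mathbf x^{(i,t)}$ at each iteration $t$. At $t=0$, they are drawn independently from the prior. More generally, we allow any fixed initial density $r_0$ that is positive wherever $\pi$ is, and we put $q_{i,0}=r_0$.

For $t\ge1$, the algorithm uses $K\times K$ transition matrices $Q_1,\dots,Q_D$ and, for each model, a density $R_k(\mathbf m,\cdot)$ on $\mathcal S_k$ indexed by a center $\mathbf m$. (In [2], $R_k$ is written $Q_{\theta_k}$.) It resamples the previous population to obtain points $\mathbf x^{*(i,t-1)}$ with model indices $k^{*(i,t-1)}$, and it draws labels $d^{(i,t)}\in\{1,\dots,D\}$. Let $\mathcal G_t$ be the $\sigma$-algebra generated by everything drawn so far, including these labels, and let $\mathcal G_0$ be trivial. Given $\mathcal G_t$, the new samples are independent with densities
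$$q_{i,t}(k,\boldsymbol\theta)=Q_{d^{(i,t)}}\big(k^{*(i,t-1)},k\big)\,R_k\big(\widehat{\boldsymbol\theta}_k^{(t-1)},\boldsymbol\theta\big).\tag{1}$$

The weights and the parameter estimates are
$$\tilde w^{(i,t)}=\frac{\pi(\mathbf x^{(i,t)})}{q_{i,t}(\mathbf x^{(i,t)})},\qquad w^{(i,t)}=\frac{\tilde w^{(i,t)}}{\sum_j\tilde w^{(j,t)}},\tag{2}$$
$$\widehat{\boldsymbol\theta}_k^{(t)}=\frac{\sum_i\tilde w^{(i,t)}\boldsymbol\theta^{(i,t)}\Pi_k(\mathbf x^{(i,t)})}{\sum_i\tilde w^{(i,t)}\Pi_k(\mathbf x^{(i,t)})}.\tag{3}$$
If a sum in a denominator vanishes, we use uniform weights in (2) and a fixed default center in (3). The weights (2) are those of [2, (14) and (45)]. Table I of [2] prints the likelihood in place of the posterior, which we take to be a misprint.

Fix $t$ and let $N\to\infty$. We want to show, for every integrable $f$, that
$$Z_t(f)\triangleq\frac1N\sum_{i=1}^N\tilde w^{(i,t)}f(\mathbf x^{(i,t)})\to_p\pi(f),\tag{4}$$
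$$\sum_{i=1}^N w^{(i,t)}f(\mathbf x^{(i,t)})\to_p\pi(f),\tag{5}$$
where $\to_p$ denotes convergence in probability. The limit (5) is the conclusion of [2, Th. 1]. The stronger limit (4) is [2, (41)], from which (5) is deduced there.

## III. Proposed Approach

### A. Generic Argument

Let $\mathbf X$ be a draw from $\pi$, independent of all runs of the algorithm. If $q_{i,t}$ is positive wherever $\pi$ is, then (2) gives
$$E\big[\tilde w^{(i,t)}h(\mathbf x^{(i,t)})\,\big|\,\mathcal G_t\big]=\int h\pi\,d\mathbf x=E\big[h(\mathbf X)\,\big|\,\mathcal G_t\big]\tag{6}$$
for every $h\ge0$, including functions $h$ that depend on $\mathcal G_t$.

In particular, if $f\ge0$ and $\pi(f)=1$, then $Z=Z_t(f)$ is nonnegative with mean one, so that
$$E\big(\sqrt Z-1\big)^2=2-2E\sqrt Z.\tag{7}$$
A lower bound on the single number $E\sqrt Z$ therefore controls the deviations of $Z$ in both directions, even when $Z$ has infinite variance.

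### B. Coverage in Model Selection

Our standing assumption is the one made in [2].

**(A1)** The matrices $Q_d$ and the kernels $R_k$ are strictly positive.

Let $\varepsilon\in(0,1]$ be the smallest entry of the matrices $Q_d$. For $t\ge1$, put $r_t(k,\boldsymbol\theta)=R_k(\widehat{\boldsymbol\theta}_k^{(t-1)},\boldsymbol\theta)$. Then, for all $i$ and all $t\ge0$,
$$\varepsilon\,r_t\le q_{i,t}\le r_t.\tag{8}$$
This removes the resampling and the choice of labels from the analysis.

We say that *coverage* holds at iteration $t$ if
$$N\,r_t(\mathbf X)\to_p\infty.\tag{9}$$
In words, the sampling density at a typical posterior point must be large compared with $1/N$. If the centers are held fixed as $N$ grows, (9) follows from (A1) alone. For the estimated centers (3), it follows from the next assumption.

**(A2)** For each model with $p(k|\mathbf y)>0$, the posterior mean $\mathbf m_k=E[\boldsymbol\theta\,|\,k,\mathbf y]$ exists and is finite. For each $\boldsymbol\theta$, the function $R_k(\cdot,\boldsymbol\theta)$ is bounded away from zero on some neighborhood of $\mathbf m_k$.

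The bound and the neighborhood may depend on $\boldsymbol\theta$. Under (A1), the second requirement holds whenever $R_k(\cdot,\boldsymbol\theta)$ is continuous at $\mathbf m_k$.

### C. Convergence

*Theorem 1:* Assume (A1).

1) If coverage holds at iteration $t$, then (4) and (5) hold for every integrable $f$. In particular,
$$\sum_{i=1}^N w^{(i,t)}\Pi_k(\mathbf x^{(i,t)})\to_p p(k|\mathbf y)\quad\text{for every }k.\tag{10}$$
2) If (A2) also holds, then coverage holds at every iteration $t\ge0$, and hence so do (4), (5), and (10).

*Proof:* See Appendix A. ■

For the limit (4), the hypothesis of part 1 cannot be weakened.

*Proposition 1:* Assume (A1). If (4) holds at iteration $t$ for the single function $f=1$, then coverage holds at iteration $t$.

*Proof:* See Appendix B. ■

In the generic PMC scheme of [2, Sec. III-A], the kernels are centered at the resampled points rather than at the estimates (3). In that case positivity alone suffices. This is known from [3, Prop. 3.1], and our argument recovers it.

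*Proposition 2:* Replace (1) by
$$q_{i,t}(\mathbf x)=P_{d^{(i,t)}}(\mathbf x^{*(i,t-1)},\mathbf x),$$
where $P_1,\dots,P_D$ are strictly positive transition densities on $\boldsymbol\Theta$ and the resampling is multinomial. Then (4) and (5) hold for every $t\ge0$ and every integrable $f$.

*Proof:* See Appendix B. ■

### D. Discussion

Theorem 1 has the same class of functions and the same mode of convergence as [2, Th. 1], and it imposes no bound or moment condition on the weights. The only addition is coverage. By Proposition 1, any hypotheses under which (4) can be proved must imply coverage. We do not claim that coverage is necessary for (5) taken alone, but Section IV-B shows that (5) and (10) can fail without it.

The need for a further condition can be seen in [2, (50)]. There the induction hypothesis is applied to a function that depends on $N$ and on the estimated centers, and the details of the final limit are omitted. Positivity does not prevent $R_k(\widehat{\boldsymbol\theta}_k^{(t-1)},\boldsymbol\theta)$ from tending to zero faster than $1/N$. Continuity assumptions serve to control an estimated IF in [5] as well.

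The proofs in [2], [3], [5], and [6] import a limit theorem for triangular arrays and then verify its conditions. The direct proof in [7] chooses a truncation level and bounds three errors: the tail of the sum, the tail of the integral, and the fluctuation of the truncated sum. In Appendix A, a single application of Jensen's inequality replaces these steps, and there is no level to choose. The same argument covers $t=0$, so even the ordinary law of large numbers is not used.

## IV. Examples

### A. Sinusoids and Directions of Arrival

In the two applications of [2], the nuisance parameters are integrated out. The remaining parameters are frequencies in $[0,1/2]^k$ or angles in $[0,2\pi]^k$. We take $\mathcal S_k=\mathbb R^k$ and set $\pi=0$ outside these boxes. The posterior means exist because the supports are bounded. The matrices used there have positive entries, and the Gaussian kernels are positive and continuous in their centers. Hence (A1) and (A2) hold.

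The covariance adaptation of [2, Secs. III-D and V] is also covered. At a fixed iteration, the covariance is determined by the sequence of previously selected models. It thus belongs to a finite list of positive definite matrices that does not depend on $N$. Define $r_t$ with the kernel actually used. Steps 1 and 2 of Appendix A are unchanged, and in Step 3 we bound that kernel below by the minimum over the list, which is again positive and continuous.

### B. Failure Under Positivity Alone

Let $K=2$ and $D=1$, with all entries of $Q_1$ equal to $1/2$. Model 0 has no parameter, and model 1 has a parameter $\theta\in\mathbb R$. Let the likelihood be constant, so that the posterior equals the prior, and take
$$p(0|\mathbf y)=1/3,\qquad p(1|\mathbf y)=2/3.$$
We initialize from the prior. All initial weights are then equal, and $\widehat\theta_1^{(0)}$ is the ordinary average of the parameters drawn for model 1.

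Let $R_1(m,\cdot)$ be the $\mathcal N(c(m),1)$ density, so that (A1) holds. We give two choices for which
$$\Pr\big(|c(\widehat\theta_1^{(0)})|\ge2N^{1/4}\big)\to1.\tag{11}$$

1) *Continuous kernel, infinite mean.* Let $c(m)=m$, and let $\Pr(\theta>s\,|\,k=1)=s^{-1/2}$ for $s\ge1$. An initial sample has $k=1$ and $\theta>2N^{5/4}$ with probability $(\sqrt2/3)N^{-5/8}$. The probability that there is no such sample is at most $\exp(-(\sqrt2/3)N^{3/8})$. One such sample forces $\widehat\theta_1^{(0)}\ge2N^{1/4}$, which gives (11).

2) *Finite mean, discontinuous kernel.* Let $\theta\sim\mathcal N(0,1)$ under model 1, and let $c(m)=1/m$ for $m\ne0$, with $c(0)=0$. Given that $n\ge1$ initial samples belong to model 1, we have $\widehat\theta_1^{(0)}\sim\mathcal N(0,1/n)$. Since $n/N\to_p2/3$, the event $0<|\widehat\theta_1^{(0)}|\le N^{-1/4}/2$ has probability tending to one, which gives (11).

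Now consider iteration 1 in either case. The probability that some sample of model 1 falls farther than $N^{1/4}$ from $c(\widehat\theta_1^{(0)})$ is at most $2Ne^{-\sqrt N/2}$. By (11), with probability tending to one, all samples of model 1 lie in
$$B_N=\{(1,\theta):|\theta|\ge N^{1/4}\},$$
and then $Z_1(\Pi_1)=Z_1(\mathbf 1_{B_N})$. By (6), the latter variable has mean $\pi(\mathbf 1_{B_N})$, which tends to zero. Hence $Z_1(\Pi_1)\to_p0$.

The number of samples of model 0 is binomial with parameters $N$ and $1/2$, and each has unnormalized weight $2/3$. Thus $Z_1(\Pi_0)\to_p1/3$, and
$$\sum_{i=1}^N w^{(i,1)}\Pi_1(\mathbf x^{(i,1)})\to_p0\ne p(1|\mathbf y).$$
So (10) fails, and the less probable model is selected with probability tending to one. Neither half of (A2) can simply be dropped.

## V. Conclusion

For positive kernels under the coverage condition, we have proved convergence of the PMC model selection algorithm for all posterior-integrable functions, using only Jensen's inequality and dominated convergence. Coverage is exactly what the unnormalized estimates require, and it holds when the posterior means exist and the kernels are continuous in their centers. Two examples show that positivity alone, as assumed in [2], is insufficient when the kernels are centered at estimated means.

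## Appendix A
## Proof of Theorem 1

It suffices to prove (4). Indeed, the left side of (5) equals $Z_t(f)/Z_t(1)$ whenever $Z_t(1)>0$, and (10) is the case $f=\Pi_k$. By writing $f=(f^++1)-(f^-+1)$ and rescaling each term, we may assume that $f\ge0$ and $\pi(f)=1$.

*Lemma 1:* Let $Y_1,\dots,Y_N$ be nonnegative, with $EY_i=1/N$ and $E[Y_j|Y_i]=1/N$ for $j\ne i$. Then their sum $Z$ satisfies
$$E\sqrt Z\ \ge\ \sum_{i=1}^N E\,\frac{Y_i}{\sqrt{1+Y_i}}.$$

*Proof:* With $0/0=0$, we have $\sqrt Z=\sum_iY_i/\sqrt Z$. Also $E[Z|Y_i]\le1+Y_i$. The function $s^{-1/2}$ is convex and decreasing, so on the event $Y_i>0$ Jensen's inequality gives
$$E\left[\frac{Y_i}{\sqrt Z}\,\Big|\,Y_i\right]\ge\frac{Y_i}{\sqrt{E[Z|Y_i]}}\ge\frac{Y_i}{\sqrt{1+Y_i}}.$$
On the event $Y_i=0$, both ends are zero. Take expectations and sum over $i$. ■

*Step 1.* Put $Y_i=\tilde w^{(i,t)}f(\mathbf x^{(i,t)})/N$, so that $Z=Z_t(f)$. Given $\mathcal G_t$, the $Y_i$ are independent, and each has mean $1/N$ by (6). Hence $E[Y_j|\mathcal G_t,Y_i]=1/N$ for $j\neq i$, and Lemma 1 applies. Using (6) and then (8), we obtain
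$$E\sqrt Z\ \ge\ \frac1N\sum_{i=1}^N E\left[f(\mathbf X)\left(1+\frac{f(\mathbf X)\pi(\mathbf X)}{Nq_{i,t}(\mathbf X)}\right)^{-1/2}\right]\tag{12}$$
$$\ge\ E\left[f(\mathbf X)\left(1+\frac{f(\mathbf X)\pi(\mathbf X)}{\varepsilon Nr_t(\mathbf X)}\right)^{-1/2}\right].\tag{13}$$

*Step 2.* The variable inside the expectation in (13) lies between $0$ and $f(\mathbf X)$. Under coverage, it tends to $f(\mathbf X)$ in probability. By dominated convergence, its mean tends to $\pi(f)=1$. Hence the nonnegative quantity $E(\sqrt Z-1)^2=2-2E\sqrt Z$ tends to zero, and $Z\to_p1$. This proves part 1.

*Step 3.* We prove part 2 by induction. Coverage holds at $t=0$, because $r_0(\mathbf X)$ is almost surely positive and does not depend on $N$.

Suppose it holds at $t-1$, and let $p(k|\mathbf y)>0$. Part 1, applied to $\Pi_k$ and to the coordinates of $\boldsymbol\theta\,\Pi_k$, gives $\widehat{\boldsymbol\theta}_k^{(t-1)}\to_p\mathbf m_k$. By (A2), for each $\mathbf x=(k,\boldsymbol\theta)$ there is then a constant $a>0$ with $\Pr(r_t(\mathbf x)\ge a)\to1$. Models with $p(k|\mathbf y)=0$ carry no posterior mass. So for every $M$, bounded convergence yields
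$$\Pr\big(Nr_t(\mathbf X)\le M\big)=\int\Pr\big(Nr_t(\mathbf x)\le M\big)\,\pi(\mathbf x)\,d\mathbf x\to0,$$
which is coverage at $t$. ■

## Appendix B
## Proofs of Propositions 1 and 2

*Proof of Proposition 1:* Put $Y_i=\tilde w^{(i,t)}/N$ and $Z=\sum_iY_i$, so that $EZ=1$ and $Z\to_p1$. Fix $\delta>0$. If $Y_i>2\delta$, then $Z>1+\delta$ or $Z-Y_i<1-\delta$. Consequently,
$$\begin{aligned}\Pr\big(\pi(\mathbf X)>2\delta Nr_t(\mathbf X)\big)&\le\sum_{i=1}^NE\big[Y_i\mathbf 1\{Y_i>2\delta\}\big]\\&\le E\big[Z\,\mathbf 1\{Z>1+\delta\}\big]+\frac1N\sum_{i=1}^N\Pr(Z-Y_i<1-\delta).\end{aligned}$$
The first inequality uses (6) and $q_{i,t}\le r_t$. The second uses that, given $\mathcal G_t$, the variable $Y_i$ has mean $1/N$ and is independent of $Z-Y_i$.

The first term on the right equals $1-E[Z\,\mathbf 1\{Z\le1+\delta\}]$, which tends to zero by bounded convergence. By Markov's inequality for $Y_i$, each probability in the second term is at most
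$$\Pr(Z<1-\delta/2)+\frac{2}{\delta N},$$
which also tends to zero. Hence $\pi(\mathbf X)/(Nr_t(\mathbf X))\to_p0$. Since $\pi(\mathbf X)$ is almost surely positive and does not depend on $N$, (9) follows. ■

*Proof of Proposition 2:* Iteration 0 is unchanged. Assume (5) at iteration $t-1$, and put $\kappa=\min_dP_d>0$ and $\mathbf x^*=\mathbf x^{*(1,t-1)}$.

The derivation of (12) remains valid. Moreover, $q_{i,t}\ge\kappa(\mathbf x^{*(i,t-1)},\cdot)$, and the resampled points are identically distributed and independent of $\mathbf X$. So (13) holds with $\kappa(\mathbf x^*,\mathbf X)$ in place of $\varepsilon r_t(\mathbf X)$. By Step 2, it is enough to show that $N\kappa(\mathbf x^*,\mathbf X)\to_p\infty$.

Fix $\mathbf x$ and $M,\eta>0$. For $N\ge M/\eta$,
$$\Pr\big(N\kappa(\mathbf x^*,\mathbf x)\le M\big)\le E\sum_{i=1}^Nw^{(i,t-1)}\mathbf 1\{\kappa(\mathbf x^{(i,t-1)},\mathbf x)\le\eta\}.$$
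By the induction hypothesis and bounded convergence, the right side tends to $\Pr(\kappa(\mathbf X,\mathbf x)\le\eta)$. This limit decreases to zero as $\eta\downarrow0$, so the left side tends to zero. Integrating over $\mathbf x$ with respect to $\pi$ completes the induction. ■
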